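\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FX}{\widetilde{\X}}
\newcommand{\SX}{\overline{\X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dth}{\,\mathrm{d}\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exchange Directions and the Rate of Finite-Player Approximation\\ in Nonatomic Aggregative Games}
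\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacquot and Wan bounded the distance between variational Nash equilibria of finite-player aggregative games and the variational Wardrop equilibrium of a nonatomic limit game by the square root of the error on the data. We show that the exponent depends on the directions along which the players can change their actions. For aggregatively strongly monotone games, we bound the aggregate error in terms of an angular separation property of these directions; the square-root bound is the worst case. We then consider such games with polyhedral action sets and possibly nonsmooth costs that satisfy an exchange inequality and have subgradients Lipschitz in the aggregate. If all action sets and coupling constraints, exact and approximate, take their normals from one finite set, the error is linear in the data error. The constants are explicit and independent of the number of classes of players, and no interiority condition is needed. Under strong monotonicity, the action profiles converge linearly in $L^1$. If instead the normals are player-specific, uniformly well conditioned and themselves approximated, and there is no coupling constraint, separation of order $\gamma$ gives the exponent $(1+\gamma)/(2+\gamma)$. This is $2/3$ when the directions have bounded densities. These exponents are optimal.
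\end{abstract}

\section{Introduction}

This paper concerns the speed at which equilibria of finite-player aggregative games approach the equilibrium of a nonatomic game with infinitely many classes of players. The known error bounds have exponent $1/2$. We identify a geometric feature of the population that raises this exponent, up to $1$.
\medskip

\noindent\textbf{Background.}
A large population of electricity consumers or network users is often modelled as a continuum of players who interact through their total load, itself subject to capacity constraints. The relevant solution concept is the variational Wardrop equilibrium (VWE). When action sets and costs vary from player to player, a VWE solves an infinite-dimensional variational inequality.

Jacquot and Wan \cite{JW18} approximate it by merging similar players into one atomic player and computing a variational Nash equilibrium (VNE) of the resulting game. Let $\hat X^\nu$ and $X^*$ be the aggregates at the VNE and at the VWE. For aggregatively strongly monotone games, under interiority assumptions, their main result \cite[Theorem 4.1]{JW18} has the form
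\begin{equation}\label{eq:JW}
\|\hat X^\nu-X^*\|\le C\big(\overline\delta^\nu+D^\nu+\overline d^\nu+\overline\lambda^\nu\big)^{1/2}.
\end{equation}
Here $\overline\delta^\nu$, $D^\nu$ and $\overline d^\nu$ are the errors on the action sets, the coupling constraint and the subdifferentials, and $\overline\lambda^\nu$ measures the influence of one atomic player on the aggregate. For strongly monotone games, they obtain the same bound for the $L^2$ distance between action profiles.
\medskip

\noindent\textbf{Motivation.}
The exponent in \eqref{eq:JW} is costly: to certify one more digit, the mesh on each parameter of the population must be a hundred times finer. The proof of \eqref{eq:JW} also suggests that something is lost. It multiplies the error on the subgradients by the total displacement of the players, and bounds this displacement by a constant. But when two profiles have nearly the same aggregate, most individual moves may cancel each other. Our approach is to delete the cancelling moves before using monotonicity.
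\medskip

\noindent\textbf{Main results.}
We attach to each player a set of \emph{exchange directions}, and measure by a pair $(\kappa,m)$ how close moves along these directions can come to cancelling without doing so exactly.

Theorem~\ref{thm:general} bounds the aggregate error of an aggregatively strongly monotone game in terms of $(\kappa,m)$. The pair $(0,1)$ is admissible for every game and, under a standard constraint qualification, gives back \eqref{eq:JW}. If the directions are separated of order $\gamma$, the exponent of $\overline d^\nu+\overline\lambda^\nu$ becomes $(1+\gamma)/(2+\gamma)$. If there are finitely many directions in all, it becomes $1$.

Theorem~\ref{thm:poly} extends the gain to the errors on the sets. It applies to \emph{polyhedral} games whose subgradients are Lipschitz in the aggregate. In these games the action sets are polytopes and the costs satisfy an exchange inequality. Separable convex costs and smooth strongly convex costs of bounded condition number qualify, as do their sums. There are two cases.
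\begin{itemize}
\item Suppose that all the sets, exact and approximate, take their normals from one finite list. Then \eqref{eq:JW} holds with exponent $1$, without interiority, and with the mean error on the action sets in place of the maximal one. For strongly monotone games the same is true of the $L^1$ distance between profiles.
\item Suppose that the normals depend on the player, are uniformly well conditioned, and are approximated together with the right-hand sides. Without coupling constraint, the exponent is $(1+\gamma)/(2+\gamma)$ for all the errors. Directions with bounded densities give $2/3$.
\end{itemize}

Proposition~\ref{prop:sharp} shows that these exponents are optimal, as is the constant in front of the cost error in the first case. It also shows that the square root is unavoidable if the approximating sets are arbitrary.

Finally, Theorem~\ref{thm:qual} shows that when the feasible sets and the subgradients converge, and costs are continuous in the aggregate, the VNE approach the set of VWE in $L^2$ without any monotonicity. Strict monotonicity is then enough for convergence, contrary to the remark that follows the proof of \cite[Theorem 4.1]{JW18}.
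\medskip

\noindent\textbf{Related work.}
The convergence of Nash to Wardrop equilibria goes back to Haurie and Marcotte \cite{HM}. Jacquot and Wan adapt their approximation to finite-type nonatomic games in \cite{JW19}. For $N$ players of equal size, Paccagnan et al.\ \cite[Theorem 1]{Pac} and Jacquot et al.\ \cite[Theorem 1]{JWBO} obtain an aggregate error $O(N^{-1/2})$ under aggregative strong monotonicity, and $O(N^{-1})$ under strong monotonicity. When action sets are also approximated, \cite[Theorem 2]{JWBO} has exponent $1/2$ in both cases. These are the closest bounds that we know.

Lipschitz stability under polyhedral perturbations is classical in finite dimension; see Yen \cite{Yen} for strongly monotone variational inequalities. Harks \cite{Harks} proves proximity bounds for atomic splittable polymatroid congestion games with affine costs. The constants in these results depend on the whole constraint matrix or on the number of players, so they do not pass to a continuum.

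Several of our tools come from discrete optimization. Comparing two optimal solutions through a sign-compatible decomposition of their difference is the method of Cook et al.\ \cite{CGST} and of Hochbaum and Shanthikumar \cite{HS}. Our exchange inequality is the cone superadditivity of \cite{MSW,KMW}. Bounds independent of the number of blocks are known for block-structured integer programs \cite{EHK,CEHRW}. Describing agents by the directions in which their demand changes is the idea behind the demand types of Baldwin and Klemperer \cite{BK}, and condition \eqref{eq:margin} below resembles the margin condition of Mammen and Tsybakov \cite{MT}. Our contribution is a cancellation estimate for a continuum of players with possibly infinitely many directions, and its use in equilibrium problems that are strongly monotone in the aggregate only.
\medskip

\noindent\textbf{Structure.}
Section~\ref{sec:finite} describes the finite-player games. Section~\ref{sec:nonatomic} describes the nonatomic game, its exchange directions and the polyhedral class. Section~\ref{sec:approx} contains the error bounds, their optimality and their application to explicit constructions. The Appendix treats convergence without monotonicity.
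\medskip

\noindent\textbf{Notations.}
The Euclidean norm of $\R^T$ is $\|\cdot\|$, the distance from a point to a set is $d$, and the Hausdorff distance is $d_H$. The interval $\Theta=[0,1]$ carries the Lebesgue measure $\mu$. A \emph{profile} is an element $x=(x_\theta)$ of $L^2(\Theta,\R^T)$. We write $\int x$ for its integral, $\|x\|_p$ for its $L^p$ norm, and $\ip{\cdot}{\cdot}_2$ for the inner product of profiles. Pointwise statements about profiles hold almost everywhere. The subdifferential in the first variable is $\partial_1$. Subgradients, projections and minimizers are selected measurably, as permitted by \cite[Chapter 14]{RW}.

\section{Games with Finitely Many Players}\label{sec:finite}

\begin{definition}[Finite-player game]\label{def:finite}
A \emph{finite-player aggregative game} $\G(A)$ has finitely many players $i$, each with a nonempty convex compact set $\X_i\subset\R^T$ and a cost $f_i(x_i,X)$, where $X=\sum_jx_j$. The function $\hat f_i(x_i,X_{-i})=f_i(x_i,x_i+X_{-i})$ is convex in $x_i$ on a neighborhood of $\X_i$. The aggregate $X$ is constrained to lie in a closed convex set $A$.
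\end{definition}

\begin{definition}[Variational Nash equilibrium]
A point $\hat x\in\prod_i\X_i$ with $\hat X=\sum_i\hat x_i\in A$ is a \emph{VNE} if there are $h_i\in\partial_1\hat f_i(\hat x_i,\hat X-\hat x_i)$ such that
\begin{equation}\label{eq:VNE}
\sum_i\ip{h_i}{x_i-\hat x_i}\ge0\qquad\text{for all }x\in\prod_i\X_i\text{ with }\sum_ix_i\in A .
\end{equation}
\end{definition}

For $A=\R^T$ these are the Nash equilibria. We refer to \cite{JW18} for existence results on VNE and VWE; our bounds concern given equilibria.

\section{A Continuum of Players and Their Exchange Directions}\label{sec:nonatomic}

\subsection{Nonatomic games and monotonicity}

In the nonatomic game $G(A)$, player $\theta\in\Theta$ chooses $x_\theta\in\X_\theta$ and pays $f_\theta(x_\theta,\int x)$. Let $\FX$ be the set of profiles with $x_\theta\in\X_\theta$, let $\SX=\{\int x:x\in\FX\}$, and let $\FX(A)=\{x\in\FX:\int x\in A\}$. Fix a convex compact set $\M\subset\R^T$ whose points have norm at most $M$. The next assumption holds throughout the paper.

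\begin{assumption}\label{as:base}
(i) The correspondence $\theta\mapsto\X_\theta\subset\M$ is measurable, with nonempty convex compact values. The set $A$ is closed and convex, and $\FX(A)\neq\emptyset$.\\
(ii) For $Y\in\M$, the cost $f_\theta(x,Y)$ is measurable in $\theta$ and convex in $x\in\R^T$. It is bounded on $\Theta\times\M^2$.\\
(iii) The elements of $\partial_1f_\theta(x,Y)$ have norm at most $B$, for all $\theta$ and all $(x,Y)\in\M^2$.
\end{assumption}

\begin{remark}\label{rm:env}
By (iii), the convex $B$-Lipschitz function $x\mapsto\inf_z\{f_\theta(z,Y)+B\|x-z\|\}$ has the same values and subgradients on $\M$ as $f_\theta(\cdot,Y)$. Costs defined only near $\M$, as in \cite{JW18}, are therefore covered.
\end{remark}

For a profile $x$ with values in $\M$, let $H(x)$ be the set of profiles $g$ with $g_\theta\in\partial_1f_\theta(x_\theta,\int x)$.

\begin{definition}[$\eps$-solution, VWE]\label{def:sol}
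Let $\K$ be a set of profiles. A profile $y\in\K$ with values in $\M$ is an \emph{$\eps$-solution on $\K$} if there are $g\in H(y)$ and a profile $h$ such that
\[
\|h-g\|_\infty\le\eps\qquad\text{and}\qquad\ip{h}{x-y}_2\ge0\quad\text{for all }x\in\K .
\]
A \emph{VWE} of $G(A)$ is a $0$-solution on $\FX(A)$.
\end{definition}

\begin{definition}[Monotonicity, \cite{JW18}]
The game is \emph{strongly monotone} with modulus $\alpha>0$ if $\ip{g-g'}{x-x'}_2\ge\alpha\|x-x'\|_2^2$ for all profiles $x,x'$ with values in $\M$ and all $g\in H(x)$, $g'\in H(x')$. It is \emph{aggregatively strongly monotone} with modulus $\beta>0$ if this holds with $\beta\|\int x-\int x'\|^2$ on the right.
\end{definition}

For instance, costs $\ip{x}{c(X)}-u_\theta(x)$ with $u_\theta$ concave and $c$ strongly monotone give an aggregatively strongly monotone game.

\begin{lemma}\label{lm:min}
Let $Y\in\M$ and let $\xi$ be a bounded profile. Then $J(x)=\int f_\theta(x_\theta,Y)\dth+\ip{\xi}{x}_2$ attains its minimum on $\FX(A)$. For each minimizer $z$ there is a profile $g$ with $g_\theta\in\partial_1f_\theta(z_\theta,Y)$ and $\ip{g+\xi}{x-z}_2\ge0$ for all $x\in\FX(A)$.
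\end{lemma}

\begin{proof}
By Remark~\ref{rm:env} we may take $J$ convex and Lipschitz on $L^2$. The set $\FX(A)$ is convex, closed and bounded. Hence a minimizer exists, and for any minimizer $z$ some $g+\xi\in\partial J(z)$ satisfies the inequality. Test the subgradient inequality on profiles equal to a rational vector on a measurable set and to $z$ elsewhere. This gives $g_\theta\in\partial_1f_\theta(z_\theta,Y)$.
\end{proof}

\subsection{Exchange directions}

\begin{definition}[Exchange directions]\label{def:exch}
A family $(\E_\theta)$ of sets of unit vectors is a \emph{system of exchange directions of length $R$} if, for all $x,y\in\FX$, there are profiles $v^1,\dots,v^T$ such that, for almost every $\theta$:\\
(i) $y_\theta-x_\theta=\sum_jv^j_\theta$, with $v^j_\theta\in\R_+\E_\theta$ and $\sum_j\|v^j_\theta\|\le R$;\\
(ii) $x_\theta+\sum_js_jv^j_\theta\in\X_\theta$ for all $s\in[0,1]^T$;\\
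(iii) for each $Y\in\M$, the function $\Phi(s)=f_\theta(x_\theta+\sum_js_jv^j_\theta,Y)$ satisfies
\[
\Phi(s+c)-\Phi(s)\le\Phi(s'+c)-\Phi(s')\qquad\text{whenever }0\le s\le s'\le s'+c\le\mathbf 1\text{ coordinatewise}.
\]
\end{definition}

Every game has such a system, of length $2M$. Take for $\E_\theta$ the unit sphere, $v^1=y-x$ and the other $v^j$ zero; then (ii) and (iii) follow from convexity. Smaller systems are useful because of the next property. We state it on a general finite measure space $\Omega$, since the coupling constraint will later be treated as one more player.

\begin{definition}[Separation]\label{def:sep}
A family $(\E_\omega)_{\omega\in\Omega}$ is \emph{$(\kappa,m)$-separated} if for each $q\in\R^T$ there are a vector $n$ with $\|n\|\le\kappa$ and a measurable function $\phi\ge0$ with $\int\phi\le m$ such that, for almost every $\omega$,
\[
e\in\E_\omega\ \text{ and }\ \ip qe>0\quad\Longrightarrow\quad\ip ne\ge1-\phi_\omega .
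\]
It is \emph{separated of order $\gamma>0$} if, for some constant $C$, it is $(\kappa,C\kappa^{-\gamma})$-separated for all $\kappa>0$.
\end{definition}

In words, directions that lie in a common open half-space must, for most players, lie well inside some half-space. On $\Theta$, every family is $(0,1)$-separated.

\begin{proposition}\label{prop:diffuse}
The family $(\E_\theta)$ is separated of order $\gamma$ if, for all unit vectors $u$ and all $t>0$,
\begin{equation}\label{eq:margin}
\mu\{\theta:\ 0<\ip ue<t\text{ for some }e\in\E_\theta\}\le Ct^\gamma .
\end{equation}
This holds with $\gamma=1$ if $\E_\theta=\{\pm e^1_\theta,\dots,\pm e^J_\theta\}$ and the law of each $\theta\mapsto e^j_\theta$ has a bounded density on the sphere.
\end{proposition}

\begin{proof}
For $q\ne0$ take $n=\kappa q/\|q\|$, and let $\phi$ be the indicator of the set in \eqref{eq:margin} with $u=q/\|q\|$ and $t=1/\kappa$. For the second claim, the band $|\ip ue|<t$ of the sphere has measure $O(t)$.
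\end{proof}

The next lemma deletes the moves that cancel in the aggregate.

\begin{lemma}[Cancellation]\label{lm:trim}
Let $(\E_\omega)$ be $(\kappa,m)$-separated. Let $v^j_\omega\in\R_+\E_\omega$, $j\le T$, be measurable, with $\sum_j\|v^j_\omega\|\le R$, and put $V=\int\sum_jv^j$. There are measurable $s^j:\Omega\to[0,1]$ such that $w=\sum_js^jv^j$ satisfies
\[
\int w=V\qquad\text{and}\qquad\int\|w\|\le\kappa\|V\|+Rm .
\]
\end{lemma}

\begin{proof}
The linear maps $\Lambda(s)=\int\sum_js^j\|v^j\|$ and $W(s)=\int\sum_js^jv^j$ are weakly continuous on the weakly compact convex set $S=L^2(\Omega,[0,1]^T)$. For $k\ge1$, let $s_k$ minimize $\Lambda+\frac k2\|W-V\|^2$ on $S$. Comparison with $s=\mathbf 1$ shows that $W(s_k)\to V$.

Put $q=k(V-W(s_k))$. By first-order optimality, $s_k$ minimizes $\int\sum_js^j(\|v^j\|-\ip q{v^j})$ on $S$. Hence $\ip q{v^j}\ge\|v^j\|>0$ almost everywhere on $\{s^j_kv^j\ne0\}$. With the $n$ and $\phi$ that Definition~\ref{def:sep} associates with $q$, we get
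\[
s^j_k\|v^j\|\le\ip n{s_k^jv^j}+\phi\,\|v^j\| .
\]
Summing and integrating gives $\Lambda(s_k)\le\kappa\|W(s_k)\|+Rm$. A weak cluster point $s$ of $(s_k)$ thus satisfies $W(s)=V$ and $\Lambda(s)\le\kappa\|V\|+Rm$. Finally, $\int\|w\|\le\Lambda(s)$.
\end{proof}

\subsection{Polyhedral games}

A \emph{list of normals} is a finite list $\N=(a_1,\dots,a_K)$ of unit vectors that spans $\R^T$ and contains $-a$ whenever it contains $a$. An \emph{$\N$-polytope} is a nonempty set $\{x:\ip{a_k}x\le b_k,\ k\le K\}$. Write $w\sqsubseteq v$ if $\ip aw$ lies between $0$ and $\ip av$ for every $a\in\N$. If $x,y$ belong to an $\N$-polytope and $w\sqsubseteq y-x$, then $x+w$ and $y-w$ belong to it as well.

A convex function $F:\R^T\to\R$ is \emph{$\N$-convex} if it satisfies the exchange inequality
\begin{equation}\label{eq:exch}
F(x+w)+F(y-w)\le F(x)+F(y)\qquad\text{whenever }w\sqsubseteq y-x .
\end{equation}
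This property is preserved by sums and by enlarging $\N$.

\begin{definition}[Polyhedral game]
The game is \emph{polyhedral} if there are lists of normals $\N_\theta=(a_{\theta,1},\dots,a_{\theta,K})$, measurable in $\theta$, such that $\X_\theta=\{x:\ip{a_{\theta,k}}x\le b_{\theta,k},\ k\le K\}$ and $f_\theta(\cdot,Y)$ is $\N_\theta$-convex for all $Y\in\M$.
\end{definition}

The costs in a polyhedral game need not be piecewise linear.

\begin{proposition}\label{prop:examples}
The following functions are $\N$-convex:\\
(1) affine functions, and $x\mapsto\varphi(\ip ax)$ with $a\in\N$ and $\varphi:\R\to\R$ convex;\\
(2) $x\mapsto\max_{l\le J}(\ip{c_l}x+t_l)$, if every $c_l-c_{l'}$ is a multiple of an element of $\N$;\\
(3) $\alpha_0$-strongly convex functions with $L_0$-Lipschitz gradient, if $\N$ contains a certain finite set that depends only on $T$ and $L_0/\alpha_0$.
\end{proposition}

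\begin{proof}
We claim that \eqref{eq:exch} holds if there is a selection $g(x)\in\partial F(x)$ such that, for all $x,y$,
\begin{equation}\label{eq:crit}
g(y)-g(x)\in\operatorname{cone}\{a\in\N:\ip a{y-x}\ge0\}.
\end{equation}
By continuity it suffices to treat $w=cw'$ with $w'\sqsubseteq y-x$ and $0<c<1$. Put $u=y-x-w$. For $a\in\N$, $\ip au\ge0$ then implies $\ip a{y-x}\ge0$, hence $\ip aw\ge0$. The claim follows, since by \eqref{eq:crit}
\[
F(y)-F(y-w)-F(x+w)+F(x)=\int_0^1\ip{g(x+u+tw)-g(x+tw)}w\,\mathrm dt\ge0 .
\]

In (1), and in (2) with $g(x)$ an active slope, $g(y)-g(x)$ is a multiple of an element of $\N$. So \eqref{eq:crit} follows from the monotonicity of $\partial F$.

In (3), the vector $\zeta=\nabla F(y)-\nabla F(x)$ satisfies $\ip\zeta{y-x}\ge(\alpha_0/L_0)\|\zeta\|\|y-x\|$. Cover $\R^T$ by finitely many polyhedral cones, each meeting the unit sphere in a set of diameter at most $\alpha_0/L_0$, and put their unit generators in $\N$. If $\zeta\neq0$, the generators $a$ of a cone containing $\zeta$ satisfy $\ip a{y-x}\ge0$. This is \eqref{eq:crit}.
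\end{proof}

In particular, for $T=1$ every game is polyhedral, with $\N_\theta=(1,-1)$.

Let $\E(\N)$ be the finite set of unit vectors orthogonal to $T-1$ linearly independent elements of $\N$. This set spans $\R^T$. Define
\begin{align*}
\kappa(\N)&=\max\{\|n\|:\ \ip ne=1\text{ for }T\text{ linearly independent }e\in\E(\N)\},\\
\sigma(\N)&=\min\{\ip ae:\ a\in\N,\ e\in\E(\N),\ \ip ae>0\}.
\end{align*}

\begin{lemma}\label{lm:conf}
(1) Every $v\in\R^T$ is a sum of vectors $v^1,\dots,v^T\in\R_+\E(\N)$ such that $\ip a{v^j}\ge0$ for all $a\in\N$ with $\ip av\ge0$. They can be chosen as Borel functions of $(v,\N)$.\\
(2) In a polyhedral game, $(\E(\N_\theta))$ is a system of exchange directions of length $2MT$.\\
(3) The constant family $\E(\N)$ is $(\kappa(\N),0)$-separated.
\end{lemma}

\begin{proof}
We use standard facts on polyhedra from \cite[Chapter 8]{Sch}.

(1) The cone $\{w:\ip aw\ge0\text{ for all }a\in\N\text{ with }\ip av\ge0\}$ contains $v$. It is pointed, because $\N$ is symmetric and spans $\R^T$. Its extreme rays are therefore spanned by elements of $\E(\N)$. By Carath\'eodory's theorem, $v$ is a nonnegative combination of linearly independent ones. For a Borel choice, index $\E(\N)$ by signs and subsets of $\{1,\dots,K\}$, and take the first suitable independent family in a fixed order.

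(2) Decompose $y_\theta-x_\theta$ by (1). For each $a\in\N_\theta$ the numbers $\ip a{v^j_\theta}$ have a common sign, so $\sum_jc_jv^j_\theta\sqsubseteq\sum_jc'_jv^j_\theta$ whenever $0\le c\le c'$. This gives (ii), hence $\|v^j_\theta\|\le2M$ and (i). For (iii), apply \eqref{eq:exch} to the points with coordinates $s$ and $s'+c$, with $w=\sum_jc_jv^j_\theta$.

(3) Let $S=\{e\in\E(\N):\ip qe>0\}$. The polyhedron $\{n:\ip ne\ge1,\ e\in S\}$ contains the large multiples of $q$. A minimal face of it has the form $\{n:\ip ne=1,\ e\in S'\}$, with $S'\subset S$ linearly independent. Complete $S'$ to a basis within $\E(\N)$ and solve $\ip ne=1$ on this basis. The solution lies in the face and has norm at most $\kappa(\N)$.
\end{proof}

\section{Approximation Rates}\label{sec:approx}

\subsection{Approximating games}

\begin{definition}[Approximating game]\label{def:AAS}
An \emph{approximating game} of $G(A)$ is a finite-player game $\G^\nu(A^\nu)$ together with a partition of $\Theta$ into sets $\Theta_i$ of measure $\mu_i>0$, one for each player. For $\theta\in\Theta_i$, the rescaled set $\X^\nu_\theta=\X_i/\mu_i$ is required to lie in $\M$. Put
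\[
\K^\nu=\Big\{x:\ x_\theta\in\X^\nu_\theta,\ \int x\in A^\nu\Big\},\qquad
\delta^\nu=\int d_H(\X_\theta,\X^\nu_\theta)\dth,\qquad D^\nu=d_H(A,A^\nu).
\]
The \emph{feasibility error} $\ell^\nu$ is the Hausdorff distance in $L^1$ between $\K^\nu$ and $\FX(A)$. The \emph{cost error} is
\begin{equation}\label{eq:eps}
\eps^\nu=\max_i\ \sup\big\{d(h,\partial_1f_\theta(x,Y)):\ \theta\in\Theta_i,\ x\in\X^\nu_\theta,\ Y\in\M,\ h\in\partial_1\hat f_i(\mu_ix,Y-\mu_ix)\big\}.
\end{equation}
A sequence of approximating games is an \emph{atomic approximating sequence} (AAS) if $\ell^\nu\to0$ and $\eps^\nu\to0$.
\end{definition}

This is a variant of the definition in \cite{JW18}. With the quantities of \eqref{eq:JW}, one has $\delta^\nu\le\overline\delta^\nu$ and $\eps^\nu\le\overline d^\nu+\overline\lambda^\nu$. The next lemma bounds $\ell^\nu$ by Robinson's argument \cite{Rob}. Its constraint qualification takes the place of the interiority assumptions of \cite{JW18}. Write $\SX^\nu=\sum_i\X_i$.

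\begin{lemma}\label{lm:ell}
If $A=A^\nu=\R^T$, then $\ell^\nu\le\delta^\nu$. Suppose instead that $A$ and $A^\nu$ are compact, that a linear subspace $E$ contains $\SX-A$ and $\SX^\nu-A^\nu$, and that $\SX-A$ contains the ball of $E$ with center $0$ and radius $\rho>0$. If $\delta^\nu+D^\nu\le\rho/2$, then $\ell^\nu\le\delta^\nu+4M(\delta^\nu+D^\nu)/\rho$.
\end{lemma}

\begin{proof}
Pointwise projection proves the first claim and shows that $d_H(\SX,\SX^\nu)\le\delta^\nu$. Comparing support functions, both $\SX-A$ and $\SX^\nu-A^\nu$ then contain the ball of $E$ of radius $\rho/2$.

Project $y\in\K^\nu$ pointwise to get $x\in\FX$ with $\|x-y\|_1\le\delta^\nu$. Then $\int x\in A+u$ for some $u\in E$ with $\|u\|\le\delta^\nu+D^\nu$. If $u\ne0$, choose $x^0\in\FX$ with $\int x^0\in A-\rho u/(2\|u\|)$, and let $t=\|u\|/(\|u\|+\rho/2)$. The profile $(1-t)x+tx^0$ lies in $\FX(A)$, within $2Mt\le4M\|u\|/\rho$ of $x$. The same argument applies with the two games interchanged.
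\end{proof}

\subsection{Error bounds for aggregates and for profiles}

From now on, $\hat x^\nu$ is a VNE of an approximating game and $x^*$ is a VWE of $G(A)$. Their aggregates are $\hat X^\nu$ and $X^*$. The profile induced by $\hat x^\nu$ is $y^\nu_\theta=\hat x^\nu_i/\mu_i$ for $\theta\in\Theta_i$, so that $\int y^\nu=\hat X^\nu$.

\begin{theorem}[General games]\label{thm:general}
Let Assumption~\ref{as:base} hold.

(1) Suppose that $G$ is aggregatively strongly monotone with modulus $\beta$ and has a $(\kappa,m)$-separated system of exchange directions of length $R$. Then
\begin{equation}\label{eq:main}
\|\hat X^\nu-X^*\|\le\frac{\kappa\,\eps^\nu}\beta+\ell^\nu+\Big(\frac{Rm\,\eps^\nu+2(B+\eps^\nu)\ell^\nu}\beta\Big)^{1/2}.
\end{equation}
In particular, if the system is separated of order $\gamma$, then along any AAS
\[
\|\hat X^\nu-X^*\|=O\big((\eps^\nu)^{\frac{1+\gamma}{2+\gamma}}+(\ell^\nu)^{\frac12}\big).
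\]

(2) If $G$ is strongly monotone with modulus $\alpha$, then
\begin{equation}\label{eq:main2}
\|y^\nu-x^*\|_2\le\frac{\eps^\nu}\alpha+\Big(\frac{(2B+\eps^\nu)\ell^\nu}\alpha\Big)^{1/2}.
\end{equation}
\end{theorem}

The choice $(\kappa,m,R)=(0,1,2M)$ is always allowed, and with Lemma~\ref{lm:ell} it yields \eqref{eq:JW}. Part (2) is the usual monotonicity estimate, recorded for later use. To remove the square root on the errors in the sets, we need one more assumption.

\begin{assumption}\label{as:lip}
For all $\theta$ and all $x,Y,Y'\in\M$, $d_H(\partial_1f_\theta(x,Y),\partial_1f_\theta(x,Y'))\le L\|Y-Y'\|$.
\end{assumption}

\begin{theorem}[Polyhedral games]\label{thm:poly}
Let $G$ be polyhedral and satisfy Assumptions~\ref{as:base} and~\ref{as:lip}. Consider either of the following situations.

(a) \emph{Common normals.} All the $\N_\theta$ equal one list $\N$, and $A$, $A^\nu$ and the $\X^\nu_\theta$ are $\N$-polytopes. Put
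\[
r^\nu=\frac{T(1+\kappa(\N))}{\sigma(\N)}(\delta^\nu+D^\nu),\qquad\eta^\nu=\eps^\nu+Lr^\nu .
\]

(b) \emph{Player-specific normals.} One has $A=A^\nu=\R^T$ and $\X_i/\mu_i=\{x:\ip{a_{i,k}}x\le b_{i,k},\ k\le K\}$ for lists of normals $\N_i=(a_{i,k})_k$. For $\theta\in\Theta_i$ and $k\le K$, $\|a_{i,k}-a_{\theta,k}\|\le\tau^\nu$ and $|b_{i,k}-b_{\theta,k}|\le\tau^\nu$. All the $\sigma(\N_\theta)$ and $\sigma(\N_i)$ are at least $\sigma>0$. Put
\[
r^\nu=\frac{T(1+M)}\sigma\tau^\nu,\qquad\eta^\nu=\eps^\nu+\frac{T(B+\eps^\nu)}\sigma\tau^\nu+Lr^\nu .
\]

(1) Suppose that $G$ is aggregatively strongly monotone with modulus $\beta$. In situation (a),
\begin{equation}\label{eq:lin}
\|\hat X^\nu-X^*\|\le r^\nu+\frac{\kappa(\N)}\beta\,\eta^\nu .
\end{equation}
In situation (b), for any $(\kappa,m)$-separated system of exchange directions of length $R$,
\begin{equation}\label{eq:frac}
\|\hat X^\nu-X^*\|\le r^\nu+\frac{\kappa\,\eta^\nu}\beta+\Big(\frac{Rm\,\eta^\nu}\beta\Big)^{1/2}.
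\end{equation}
If the system is separated of order $\gamma$ and $\sigma$ is fixed, the error is thus $O\big((\tau^\nu+\eps^\nu)^{\frac{1+\gamma}{2+\gamma}}\big)$ as $\tau^\nu+\eps^\nu\to0$.

(2) If $G$ is strongly monotone with modulus $\alpha$, then in both situations $\|y^\nu-x^*\|_1\le r^\nu+\eta^\nu/\alpha$.
\end{theorem}

Situation (a) includes games without coupling constraint: take for $A=A^\nu$ an $\N$-polytope containing $\M$. It needs no constraint qualification, and its constants involve neither $M$ nor $B$.

The proofs rest on three lemmas. The first places the VNE in the nonatomic game.

\begin{lemma}\label{lm:embed}
The profile $y^\nu$ is an $\eps^\nu$-solution on $\K^\nu$, with $h_\theta=h_i$ on $\Theta_i$ and $h_i$ as in \eqref{eq:VNE}.
\end{lemma}

\begin{proof}
If $x\in\K^\nu$, then $\int_{\Theta_i}x\in\X_i$ by convexity, and these vectors sum to a point of $A^\nu$. So \eqref{eq:VNE} gives $\ip h{x-y^\nu}_2\ge0$. Take for $g_\theta$ the projection of $h_\theta$ on $\partial_1f_\theta(y^\nu_\theta,\hat X^\nu)$.
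\end{proof}

The second lemma is the main step. It applies monotonicity at a profile that has the aggregate of $x^*$ but from which the cancelling moves have been deleted.

\begin{lemma}\label{lm:core}
Let $y$ be an $\eps$-solution on a set $\K$ whose Hausdorff distance in $L^1$ to $\FX(A)$ is at most $\ell$. Under the respective hypotheses of Theorem~\ref{thm:general}, the bounds \eqref{eq:main} and \eqref{eq:main2} hold with $(y,\int y,\eps,\ell)$ in place of $(y^\nu,\hat X^\nu,\eps^\nu,\ell^\nu)$.
\end{lemma}

\begin{proof}
The bounds are continuous in $\ell$, so we may assume that the distance is less than $\ell$. Let $g,h$ be as in Definition~\ref{def:sol} for $y$, and let $g^*\in H(x^*)$ be the subgradient in the VWE inequality. Choose $z\in\FX(A)$ with $\|z-y\|_1\le\ell$. Since $\|h\|_\infty\le B+\eps$ and each $x\in\FX(A)$ is within $\ell$ of $\K$, we have $\ip h{x-y}_2\ge-(B+\eps)\ell$. Therefore
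\begin{equation}\label{eq:approxVI}
-\ip g{x-y}_2\le(B+\eps)\ell+\eps\|x-y\|_1\qquad\text{for all }x\in\FX(A).
\end{equation}
Moreover $\ip{g^*}{x^*-y}_2\le\ip{g^*}{z-y}_2\le B\ell$, so
\begin{equation}\label{eq:basic}
\ip{g^*-g}{x^*-y}_2\le(2B+\eps)\ell+\eps\|x^*-y\|_1 .
\end{equation}
Under strong monotonicity the left side is at least $\alpha\|x^*-y\|_2^2$, and \eqref{eq:main2} follows.

We turn to \eqref{eq:main}. Put $\Delta=\|\int y-X^*\|$. Decompose $x^*-z=\sum_jv^j$ as in Definition~\ref{def:exch}. Lemma~\ref{lm:trim} gives $w=\sum_js^jv^j$ with
\[
\int w=X^*-\int z,\qquad\|w\|_1\le\kappa(\Delta+\ell)+Rm .
\]
By property (ii), the profiles $x'=z+w$ and $x^*-w$ lie in $\FX$. Their aggregates are $X^*$ and $\int z$, so both lie in $\FX(A)$.

Write $F_\theta=f_\theta(\cdot,X^*)$ and $s=(s^j_\theta)_j$, and let $0<t\le1$. Apply property (iii) with base points $(1-t)s\le\mathbf 1-ts$ and increment $ts$. This gives
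\[
F_\theta(x'_\theta)-F_\theta(x'_\theta-tw_\theta)\le F_\theta(x^*_\theta)-F_\theta(x^*_\theta-tw_\theta)\le t\ip{g^*_\theta}{w_\theta}.
\]
After division by $t$, the left side tends as $t\to0$ to the minimum of $\ip\cdot{w_\theta}$ on $\partial F_\theta(x'_\theta)$. Let $g'_\theta$ attain this minimum. As $\int x'=X^*$, we have $g'\in H(x')$. The VWE inequality tested at $x^*-w$ gives
\[
\ip{g'}w_2\le\ip{g^*}w_2\le0 .
\]
Now apply aggregative strong monotonicity to $x'$ and $y$, and then \eqref{eq:approxVI}:
\begin{align*}
\beta\Delta^2&\le\ip{g'}w_2+\ip{g'}{z-y}_2-\ip g{x'-y}_2\\
&\le B\ell+(B+\eps)\ell+\eps(\|w\|_1+\ell)\ \le\ \kappa\eps(\Delta+\ell)+Rm\eps+2(B+\eps)\ell .
\end{align*}
This reads $\Delta(\Delta-a)\le a\ell+b$, with $a=\kappa\eps/\beta$ and $b=(Rm\eps+2(B+\eps)\ell)/\beta$. It forces $\Delta\le a+\ell+\sqrt b$, which is \eqref{eq:main}.
\end{proof}

The third lemma turns errors on polyhedral sets into errors on costs. It uses no monotonicity. Call two $\N$-polytopes \emph{$\delta$-close} if they can be written with right-hand sides that differ by at most $\delta$. Using support functions as right-hand sides, we see that $\N$-polytopes at Hausdorff distance $\delta$ are $\delta$-close.

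\begin{lemma}\label{lm:repair}
Let $G$ be polyhedral, with $\sigma(\N_\theta)\ge\sigma>0$, and let Assumption~\ref{as:lip} hold. Let $\Z_\theta$ be an $\N_\theta$-polytope that is $\delta_\theta$-close to $\X_\theta$, and let $\delta=\int\delta_\theta\dth$. Let $y$ be an $\eps$-solution on $\K=\{x:x_\theta\in\Z_\theta,\ \int x\in A'\}$. Assume either that\\
(a) all the $\N_\theta$ equal $\N$, the sets $A,A'$ are $D$-close $\N$-polytopes, and $r=T(1+\kappa(\N))(\delta+D)/\sigma$; or that\\
(b) $A=A'=\R^T$ and $r=T\delta/\sigma$.\\
Then there is an $(\eps+Lr)$-solution $z$ on $\FX(A)$ with $\|z-y\|_1\le r$.
\end{lemma}

\begin{proof}
Let $g,h$ be as in Definition~\ref{def:sol}. Put $Y=\int y$ and $F_\theta=f_\theta(\cdot,Y)+\ip{h_\theta-g_\theta}\cdot$. Then $F_\theta$ is $\N_\theta$-convex and $h_\theta\in\partial F_\theta(y_\theta)$. By Lemma~\ref{lm:min}, the functional $J(x)=\int F_\theta(x_\theta)\dth$ has a minimizer $x$ on $\FX(A)$.

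\emph{Step 1: a short move $w$ from $y$ towards $x$.}
In case (b) let $\Omega=\Theta$. In case (a) let $\Omega=\Theta\cup\{o\}$, where $o$ is an atom of mass $1$ with
\[
\N_o=\N,\quad\X_o=-A,\quad\Z_o=-A',\quad\delta_o=D,\quad x_o=-\textstyle\int_\Theta x,\quad y_o=-Y .
\]
For $\omega\in\Omega$, decompose $v_\omega=x_\omega-y_\omega=\sum_jv^j_\omega$ by Lemma~\ref{lm:conf}(1). Since $|\ip a{v^j_\omega}|\le\|v_\omega\|$ for all $a\in\N_\omega$, we have $\|v^j_\omega\|\le2M/\sigma$. Let $u^j_\omega$ be $v^j_\omega$, shortened to length $\delta_\omega/\sigma$ if it is longer, and put $u=\sum_ju^j$. Then $\|u_\omega\|\le T\delta_\omega/\sigma$.

In case (b) take $w=u$. In case (a) we have $\int_\Omega v=0$. Lemmas~\ref{lm:trim} and~\ref{lm:conf}(3), applied to the vectors $v^j-u^j$, give $w'=\sum_js^j(v^j-u^j)$ with $\int_\Omega w'=-\int_\Omega u$ and $\int_\Omega\|w'\|\le\kappa(\N)\int_\Omega\|u\|$. Take $w=u+w'$, so that $w_o=-\int_\Theta w$. In both cases $w_\omega\sqsubseteq v_\omega$ and $\int_\Omega\|w\|\le r$.

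\emph{Step 2: feasibility.}
Fix $\omega$ and drop it from the notation. If a normal $a$ satisfies $\ip av\ge0$, then
\begin{equation}\label{eq:push}
\min\{\delta_\omega,\ip av\}\le\ip au\le\ip aw\le\ip av .
\end{equation}
Indeed, all the $\ip a{v^j}$ are nonnegative. If some $v^j$ with $\ip a{v^j}>0$ was shortened, then $\ip a{u^j}\ge\delta_\omega$ by the definition of $\sigma$. Otherwise $\ip au=\ip av$.

Let $a$ be any normal, and let $b,b'$ be its right-hand sides in $\X_\omega$ and $\Z_\omega$. If $\ip av\ge0$, then \eqref{eq:push} gives
\[
\ip a{y+w}\le\ip ax\le b,\qquad\ip a{x-w}\le\max\{b-\delta_\omega,\ip ay\}\le b'.
\]
If $\ip av<0$, then \eqref{eq:push} applied to $-a$ gives
\[
\ip a{y+w}\le\max\{b'-\delta_\omega,\ip ax\}\le b,\qquad\ip a{x-w}\le\ip ay\le b'.
\]
Thus $y_\omega+w_\omega\in\X_\omega$ and $x_\omega-w_\omega\in\Z_\omega$. At $\omega=o$ these inclusions are the coupling constraints. Hence, on $\Theta$, we have $z=y+w\in\FX(A)$ and $x-w\in\K$.

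\emph{Step 3: optimality.}
By \eqref{eq:exch} and the subgradient inequality at $y_\theta$,
\[
F_\theta(z_\theta)\le F_\theta(x_\theta)+F_\theta(y_\theta)-F_\theta(x_\theta-w_\theta)\le F_\theta(x_\theta)-\ip{h_\theta}{x_\theta-w_\theta-y_\theta}.
\]
Since $x-w\in\K$, integration gives $J(z)\le J(x)$. So $z$ also minimizes $J$ on $\FX(A)$. Lemma~\ref{lm:min} provides $g^1_\theta\in\partial_1f_\theta(z_\theta,Y)$ such that $h^1=g^1+h-g$ satisfies $\ip{h^1}{x''-z}_2\ge0$ for all $x''\in\FX(A)$. As $\|\int z-Y\|\le r$, Assumption~\ref{as:lip} provides $g^2\in H(z)$ with $\|g^2-g^1\|_\infty\le Lr$. Then $\|h^1-g^2\|_\infty\le\eps+Lr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemmas~\ref{lm:embed} and~\ref{lm:core} give \eqref{eq:main} and \eqref{eq:main2}. For a system separated of order $\gamma$, take $m=C\kappa^{-\gamma}$ with $\kappa=(\eps^\nu)^{-1/(2+\gamma)}$, or with $\kappa=1$ if $\eps^\nu=0$.
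\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first find an $\eta^\nu$-solution $z$ on $\FX(A)$ with $\|z-y^\nu\|_1\le r^\nu$. In situation (a) it is given by Lemmas~\ref{lm:embed} and~\ref{lm:repair}(a).

In situation (b), write $y_i=\hat x^\nu_i/\mu_i$. By \eqref{eq:VNE}, $-h_i$ lies in the normal cone of $\X_i/\mu_i$ at $y_i$. So $-h_i=\sum_{k\in S_i}\lambda_{i,k}a_{i,k}$, where $\lambda_{i,k}\ge0$ and the normals indexed by $S_i$ are linearly independent and active at $y_i$. Complete these normals to a basis within $\N_i$. Pairing $h_i$ with an element of $\E(\N_i)$ orthogonal to all the basis vectors except $a_{i,k}$ gives $\lambda_{i,k}\le\|h_i\|/\sigma\le(B+\eps^\nu)/\sigma$. For $\theta\in\Theta_i$ define
\[
h'_\theta=-\sum_{k\in S_i}\lambda_{i,k}a_{\theta,k},\qquad
\Z_\theta=\{x:\ \ip{a_{\theta,k}}{x-y_i}\le b_{i,k}-\ip{a_{i,k}}{y_i},\ k\le K\}.
\]
The $\N_\theta$-polytope $\Z_\theta$ contains $y_i$ and is $(1+M)\tau^\nu$-close to $\X_\theta$. Since the constraints in $S_i$ are active, $\ip{h'_\theta}{x-y_i}\ge0$ for all $x\in\Z_\theta$. Also $\|h'_\theta-h_i\|\le T(B+\eps^\nu)\tau^\nu/\sigma$. Hence $y^\nu$ is an $(\eta^\nu-Lr^\nu)$-solution on $\{x:x_\theta\in\Z_\theta\}$, and Lemma~\ref{lm:repair}(b) provides $z$.

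Now apply Lemma~\ref{lm:core} to $z$, with $\K=\FX(A)$, $\ell=0$ and $\eps=\eta^\nu$. With the triangle inequality, this gives \eqref{eq:frac} and part (2) in both situations. In situation (a), Lemma~\ref{lm:conf} allows $(\kappa,m)=(\kappa(\N),0)$, which is \eqref{eq:lin}. For a system separated of order $\gamma$, choose $\kappa$ as in the previous proof, with $\eta^\nu$ in place of $\eps^\nu$.
\end{proof}

\begin{remark}[Kinks that depend on the player]
For costs containing a term such as $|x-\theta|$, subgradients of neighboring players at the same point are far apart, so \eqref{eq:eps} is too demanding. In situation (a) it can be relaxed. Suppose only that each $h$ in \eqref{eq:eps} is within $\eps$ of $\partial_1f_\theta(x',Y)$ for some $x'\in\M$ with $\|x'-x\|\le\zeta$. Select such points $y'_\theta$ for $y^\nu_\theta$ and $h_i$. Translate $\X^\nu_\theta$ by $y'_\theta-y^\nu_\theta$, and $A^\nu$ by $\int(y'-y^\nu)$. Then $y'$ is an $(\eps+L\zeta)$-solution on the translated set of profiles, and Lemma~\ref{lm:repair}(a) applies to it. So the bounds hold with $(\delta^\nu+\zeta,D^\nu+\zeta,\eps+L\zeta)$ in place of $(\delta^\nu,D^\nu,\eps^\nu)$ and an additional term $\zeta$.
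\end{remark}

\subsection{Optimality of the rates}

\begin{proposition}\label{prop:sharp}
In (1)--(3), the game is polyhedral, satisfies Assumption~\ref{as:lip}, has no coupling constraint and is aggregatively strongly monotone with $\beta=1$. The numbers $t_\nu>0$ tend to $0$.

(1) For every list $\N$ there are a game with common normals $\N$ and an AAS with $\X^\nu_\theta=\X_\theta$ such that $\|\hat X^\nu-X^*\|/\eps^\nu\to\kappa(\N)$.

(2) For every $\gamma>0$ there are a game with exchange directions separated of order $\gamma$, an AAS in situation (b) with $\sigma=1$, and $c>0$, such that
\[
\eps^\nu\le2t_\nu,\qquad\ell^\nu,\tau^\nu\le t_\nu^2,\qquad\|\hat X^\nu-X^*\|\ge c\,t_\nu^{(1+\gamma)/(2+\gamma)}.
\]
For $\gamma=1$ the directions can be taken with a bounded density.

(3) There are a game with common normals and an AAS, whose sets have other normals, such that $\eps^\nu,\ell^\nu\le t_\nu^2$ and $\|\hat X^\nu-X^*\|\ge t_\nu/2$.

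(4) In situation (a) of Theorem~\ref{thm:poly}(2), no linear bound with a constant depending only on $\N$, $L$, $\alpha$ and $p$ holds in $L^p$ for $p>1$.
\end{proposition}

\begin{proof}
In (1)--(3), $G$ has costs $\ip x{X+p_\theta}$ and $x^*=0$ is a VWE. We use a second game $G'$ of the same form, with data $(\X'_\theta,p'_\theta)$ and Wardrop aggregate $X'$. Cut $\Theta$ into cells of small measure on which these data vary little, and pick $\theta_i\in\Theta_i$. Give player $i$ the set $\mu_i\X'_{\theta_i}$ and the cost $\ip{x_i}{X+p'_{\theta_i}}$. Then $\hat f_i$ is convex, with gradient $X+x_i+p'_{\theta_i}$, and a Nash equilibrium exists.

As the cells shrink, the Nash aggregates tend to $X'$, by Theorem~\ref{thm:general} applied to $G'$. Viewed as approximations of $G$, these games have $\limsup\eps^\nu\le\|p'-p\|_\infty$. If $\X'_\theta=\X_\theta$, their errors on the sets tend to $0$. It therefore suffices to compute $X'$.

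(1) Let the basis $e^1,\dots,e^T$ and the vector $n$ attain $\kappa(\N)$. Take $T$ classes of mass $1/T$. In class $j$, let $\X_\theta=\X'_\theta$ be the $\N$-polytope $[-1,1]e^j$, and let $p_\theta=0$ and $p'_\theta=-te^j$. For small $t$ the aggregate $tn$ is feasible. It leaves every player of $G'$ indifferent, since $\ip{tn-te^j}{e^j}=0$. So $\|X'\|=t\kappa(\N)$. The matching upper bound is \eqref{eq:main}.

(2) Let $T=2$ and $e_\theta=(\pm\cos\varphi_\theta,\sin\varphi_\theta)$, where the sign is uniform and independent of $\varphi_\theta\in(0,1/2]$. Take $\X_\theta=\X'_\theta=[0,1]e_\theta$ with normals $\pm e_\theta,\pm e_\theta^\perp$, and take $p_\theta=0$ and $p'_\theta=-te_\theta$. The sets $\{\pm e_\theta\}$ form a system of exchange directions. For $s\in(0,1/2]$ put
\[
\Sigma(s)=\int_{\{\varphi_\theta\le s\}}\sin\varphi_\theta\dth,\qquad t=\Sigma(s)\sin s .
\]
Let the players with $\varphi_\theta\le s$ play $e_\theta$ and the others play $0$. The aggregate is $(0,\Sigma(s))$, and the marginal cost along $e_\theta$ is $\Sigma(s)(\sin\varphi_\theta-\sin s)$. This profile is thus an equilibrium of $G'$, and $\|X'\|=\Sigma(s)$. If $\Sigma(s)$ is of exact order $s^{1+\gamma}$ along $s=2^{-\nu}$, then $\|X'\|$ is of exact order $t^{(1+\gamma)/(2+\gamma)}$.

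For $\varphi_\theta$ uniform this holds with $\gamma=1$, and the directions have a bounded density. For general $\gamma$, it holds when $\varphi_\theta=2^{-k}$ on a set of measure $(2^\gamma-1)2^{-\gamma k}$, for each $k\ge1$. It remains to check separation in this case.

The directions span the lines at angles $\pm2^{-k}$ from the horizontal axis. Fix $q\ne0$ and an integer $l\ge1$. If the line $q^\perp$ is within angle $2^{-l-1}$ of the axis, put $q'=q$. Otherwise $q^\perp$ lies in a closed sector between two consecutive lines, of width at least $2^{-l-1}$. Rotate $q$ to $q'$ so that $q^\perp$ moves within this sector to its bisector. In both cases $\ip qe>0$ implies $\ip{q'}e>0$ for every direction $e$, and the lines with $k\le l$ make an angle at least $2^{-l-2}$ with $q'^\perp$. Take $n=2^{l+3}q'/\|q'\|$, and for $\phi$ the indicator of $\{\varphi_\theta<2^{-l}\}$. This shows that the family is $(2^{l+3},2^{-\gamma l})$-separated for all $l\ge1$. Being also $(0,1)$-separated, it is $(\kappa,(16/\kappa)^\gamma)$-separated for all $\kappa>0$.

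(3) Take $\X_\theta=[0,1]^2$, $p_\theta=p'_\theta=(0,1)$ and $\X'_\theta=\{x\in[0,1]^2:tx_1+x_2\ge t^2\}$, with $0<t<1$. The feasibility error is at most $d_H(\X_\theta,\X'_\theta)\le t^2$. The aggregate $X'$ is the projection of $(0,-1)$ on $\X'_\theta$, which is $(t,0)$.

(4) Take $T=1$, $\X_\theta=A=[0,1]$ and $f_\theta(x,X)=x^2/2+\mathbf 1_{\{\theta>t\}}x$. Then $\alpha=1$, $L=0$ and $x^*=0$. Represent each of the two classes exactly by one player, and let $A^\nu=[t,1]$. Then $\delta^\nu=\eps^\nu=0$ and $D^\nu=t$. The profile $y^\nu=\mathbf 1_{[0,t]}$ comes from a VNE, with $h_1=h_2=1$, and $\|y^\nu-x^*\|_p=t^{1/p}$.
\end{proof}

\subsection{Rates for explicit constructions}

In this subsection $G$ is aggregatively strongly monotone, and its costs are $L_2$-Lipschitz in the aggregate on a neighborhood of $\M^2$. Player $i$ has the cost $\mu_if(x_i/\mu_i,X)$, where $f$ is a representative cost of her cell with the same properties. We assume the convexity required in Definition~\ref{def:finite}. For $h$ as in \eqref{eq:eps} and $x'$ near $x$,
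\[
f(x',Y)+\mu_iL_2\|x'-x\|\ge f\big(x',Y+\mu_i(x'-x)\big)\ge f(x,Y)+\ip h{x'-x}.
\]
So $h$ is within $\mu_iL_2$ of $\partial_1f(x,Y)$, and a player's own influence adds at most $\mu_iL_2$ to $\eps^\nu$.

\paragraph{Case 1: A mesh on the parameters.}
In \cite[Proposition 4.2]{JW18}, the action sets are polytopes with a fixed constraint matrix. Their right-hand sides and the cost parameters range over a box of dimension $p$, which is cut into $\nu^p$ cells. The errors on sets and subdifferentials are shown there to be $O(1/\nu)$. Splitting cells until $\mu_i\le1/\nu$ adds at most $\nu$ players. Suppose that $A=A^\nu$ is a polytope, that the costs are $\N$-convex for one list $\N$, and that Assumption~\ref{as:lip} holds. After enlarging $\N$, we are in situation (a), and the error is $O(\nu^{-1})$ where \eqref{eq:JW} gives $O(\nu^{-1/2})$. Accuracy $t$ is reached with $O(t^{-p})$ players instead of $O(t^{-2p})$.

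\paragraph{Case 2: Uniform splitting with rotating normals.}
Let $T=2$, and let $G$ be polyhedral, with $\N_\theta$ the rotation of a fixed list by the angle $\theta$. Suppose that there is no coupling constraint, that Assumption~\ref{as:lip} holds, and that $b_\theta$ and $\partial_1f_\theta$ are uniformly Lipschitz in $\theta$. Cutting $\Theta$ into $\nu$ equal intervals gives $\tau^\nu+\eps^\nu=O(1/\nu)$. By Proposition~\ref{prop:diffuse} and situation (b), the error is $O(\nu^{-2/3})$.

\paragraph{Case 3: Nash against Wardrop with $N$ equal players.}
Let $G$ consist of $N$ classes of equal mass, each represented exactly by one player, with $A^\nu=A$. Then $\ell^\nu=0$ and $\eps^\nu\le L_2/N$. If $G$ is polyhedral with common normals $\N$, then \eqref{eq:main} gives, for any closed convex $A$,
\[
\|\hat X^\nu-X^*\|\le\frac{\kappa(\N)L_2}{\beta N},
\]
where \cite{Pac,JWBO} give $O(N^{-1/2})$. As an example, take separable convex costs and charging sets defined by bounds on each coordinate and on their sum. Then $\E(\N)$ consists of the signed coordinate vectors and the normalized differences of two coordinate vectors. Its bases correspond to spanning trees on $\{0,\dots,T\}$. With $n_0=0$, the coordinates of $n$ change by at most $\sqrt2$ along each edge of the tree, so $\kappa(\N)\le\sqrt2\,T^{3/2}$.

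\section{Conclusion}

The square root in \eqref{eq:JW} has two causes. One is that players may move in almost opposite directions, and Theorem~\ref{thm:general} quantifies this effect. The other is that an approximating set may be close to the true one while having different normals. Theorem~\ref{thm:poly} shows that this second loss disappears in polyhedral games when the normals are common, or when they are well conditioned and well approximated and there is no coupling constraint.

Two cases are left open. With both player-specific normals and a coupling constraint, we improve only the exponent of the cost error. For curved action sets, exchange directions are in general not separated, and a better exponent would have to come from other assumptions.

\appendix
\section*{Appendix: Convergence without monotonicity}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{lemma}{0}

\begin{theorem}\label{thm:qual}
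Let Assumption~\ref{as:base} hold, and let $f_\theta(x,\cdot)$ be continuous on $\M$ for all $\theta$ and $x\in\M$. Along any AAS with VNE $\hat x^\nu$, the $L^2$ distance from $y^\nu$ to the set of VWE of $G(A)$ tends to $0$. If $G$ is also aggregatively strongly monotone, then $\|\hat X^\nu-X^*\|^2=O(\ell^\nu)+o(\eps^\nu)$.
\end{theorem}

In particular $y^\nu\to x^*$ in $L^2$ whenever the VWE is unique, as it is in strictly monotone games \cite{JW18}. The proof uses a version of Olech's lemma (see \cite{AR}), which we prove for completeness.

\begin{lemma}\label{lm:olech}
Let $\theta\mapsto S_\theta$ be a measurable, uniformly bounded correspondence with nonempty convex compact values in a Euclidean space. Let $u^\nu$ be measurable selections with $\int u^\nu\to U$. There are measurable selections $\tilde u^\nu$ with $\int\tilde u^\nu=U$ and $\|\tilde u^\nu-u^\nu\|_1\to0$.
\end{lemma}

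\begin{proof}
The set $C$ of integrals of selections is convex and compact, so it contains $U$. We argue by induction on $\dim C$.

Suppose that $U$ is in the relative interior of $C$, as it is when $\dim C=0$. Then $U=(1-t_\nu)\int u^\nu+t_\nu\int v^\nu$ for some selections $v^\nu$ and some $t_\nu\in[0,1]$ tending to $0$. Take $\tilde u^\nu=(1-t_\nu)u^\nu+t_\nu v^\nu$.

Otherwise some linear form $\ip n\cdot$, not constant on $C$, is maximal on $C$ at $U$. Let $S'_\theta$ be the set of its maximizers on $S_\theta$. The nonnegative functions $\max_{S_\theta}\ip n\cdot-\ip n{u^\nu_\theta}$ have integral $\ip n{U-\int u^\nu}$, which tends to $0$. So every subsequence has a further one along which they tend to $0$ almost everywhere. Along it, $d(u^\nu_\theta,S'_\theta)\to0$ by compactness of $S_\theta$. Hence projecting $u^\nu_\theta$ on $S'_\theta$ changes $u^\nu$ by $o(1)$ in $L^1$. The integrals of selections of $S'$ lie in a proper face of $C$, and the induction hypothesis applies to the projected sequence.
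\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qual}]
It suffices to treat a subsequence along which $\hat X^\nu$ converges to some $Y\in\M$. Put $J(x)=\int f_\theta(x_\theta,Y)\dth$, and define $J^\nu$ likewise with $\hat X^\nu$. For each $\theta$, the functions $f_\theta(\cdot,\hat X^\nu)$ are $B$-Lipschitz on $\M$ and converge pointwise, hence uniformly. By dominated convergence, $J^\nu\to J$ uniformly on profiles with values in $\M$. Lemma~\ref{lm:embed}, convexity and \eqref{eq:approxVI}, which uses neither monotonicity nor $x^*$, give
\[
J^\nu(y^\nu)\le J^\nu(x)+(B+\eps^\nu)\ell^\nu+2M\eps^\nu\qquad\text{for all }x\in\FX(A).
\]
Choose $z^\nu\in\FX(A)$ with $\|z^\nu-y^\nu\|_1\to0$. Then $J(z^\nu)\to J^*=\min_{\FX(A)}J$ and $\int z^\nu\to Y$, so $Y\in A$.

Let $C_0$ bound the costs on $\Theta\times\M^2$. Apply Lemma~\ref{lm:olech} to
\[
S_\theta=\{(x,t):x\in\X_\theta,\ f_\theta(x,Y)\le t\le C_0\},\qquad u^\nu_\theta=\big(z^\nu_\theta,f_\theta(z^\nu_\theta,Y)\big).
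\]
We obtain $x^\nu\in\FX$ with $\int x^\nu=Y$, $J(x^\nu)\le J^*$ and $\|x^\nu-y^\nu\|_1\to0$. By Lemma~\ref{lm:min}, each $x^\nu$ is a VWE. The profiles are uniformly bounded, so $\|x^\nu-y^\nu\|_2\to0$.

Under aggregative strong monotonicity all VWE have the same aggregate $X^*$. Applying \eqref{eq:basic} to VWE whose distance to $y^\nu$ tends to $0$ gives $\beta\|\hat X^\nu-X^*\|^2\le(2B+\eps^\nu)\ell^\nu+o(\eps^\nu)$.
\end{proof}

\end{document}
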